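# A SHORT PROOF FOR BREAK-EVEN OBSERVATIONS IN TWO-ARMED DIRICHLET BANDITS

Claude

*Autonomous unpublished manuscript*

Two independent arms have Dirichlet process priors, and one arm is observed at each of $n$ stages. The observations are weighted by a nonincreasing discount sequence. Chattopadhyay (1994) proved that there are "break-even observations" which determine whether to stay with the arm just selected. We give a shorter proof under the same hypotheses. The observed value is treated as a prize attached to one extra symbol in a Pólya urn, so that the expected payoff of each strategy is affine in that value. The result then follows from the fact that two players who use the same rule on the same data cannot overtake each other. Beyond the dynamic programming that defines an optimal strategy, no induction on the horizon is used.

*AMS subject classifications.* Primary 62L05; secondary 62C10.

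*Key words and phrases.* Two-armed bandits, Dirichlet process prior, break-even observation, coupling, envelope theorem.

**1. Introduction.** In a two-armed bandit problem, an experimenter chooses at each stage one of two sources of observations, called arms. A *strategy* bases each choice on what has been seen so far. If $Z_m$ is observed at stage $m$, the total payoff is $\sum_{m=1}^n a_mZ_m$, and a strategy is *optimal* if it maximizes the expectation of this sum. Throughout, the *discount sequence* $A_n=(a_1,\dots,a_n,0,0,\dots)$ satisfies $a_1\ge\cdots\ge a_n>0$, and $n$ is its *horizon*. Deleting the first $m$ terms of $A_n$ leaves a sequence denoted by $A_n^m$.

Observations from arm $i$ are i.i.d. given their distribution $P_i$. The distributions $P_1$ and $P_2$ are independent Dirichlet processes in the sense of Ferguson (1973).

DEFINITION 1. Let $\alpha$ be a measure of total mass $M\in(0,\infty)$ on a measurable space. A random probability measure $P$ is a *Dirichlet process with parameter* $\alpha$ if $(P(B_1),\dots,P(B_l))$ has the Dirichlet law with parameters $\alpha(B_1),\dots,\alpha(B_l)$ for each finite measurable partition $B_1,\dots,B_l$.

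We need only the urn description of a sample $\xi_1,\xi_2,\dots$ from $P$ [Ferguson (1973); Blackwell and MacQueen (1973)]. Each $\xi_r$ has law $\alpha/M$, and the conditional law of $\xi_{r+1}$ given $\xi_1,\dots,\xi_r$ is

$$\frac{\alpha+\delta_{\xi_1}+\cdots+\delta_{\xi_r}}{M+r},\tag{1.1}$$

where $\delta_z$ is the unit mass at $z$.

The parameter of $P_i$ is written $\alpha_i=M_iF_i$, where $0<M_i<\infty$ and $F_i$ is a probability measure on $\mathbb R$ with finite mean. We call this the $(\alpha_1,\alpha_2;A_n)$ bandit. If arm 1 is selected first and yields $x$, what remains is the $(\alpha_1+\delta_x,\alpha_2;A_n^1)$ bandit. Two thresholds for $x$ are of interest. At the first, $b$, the advantage of arm 1 over arm 2 equals its initial value, which gives a stay-with-a-winner rule. At the second, $c$, the advantage is zero, so that it is optimal to stay when $x\ge c$ and to switch when $x\le c$.

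Clayton and Berry (1985) obtained break-even observations when one arm is known and $a_1=\cdots=a_n$. The general result, Theorems 2.1 and 2.2 below, is due to Chattopadhyay (1994). That proof first derives a recursion for the advantage in terms of its own positive and negative parts, following Berry (1972). Three inductions then establish monotonicity, continuity and the limits at $\pm\infty$, the last two by monotone and dominated convergence. Yu (2011b) applies the same recursion and induction to exponential families, and notes that continuity can be deduced from convexity of the value. For Dirichlet bandits, Yu (2011a) proves that convexity by further inductions. Peluso, Mira and Muliere (2017) extend the break-even results to beta-Stacy priors.

In Section 2 we dispense with the recursion for the advantage, the three inductions and the convergence theorems. The worth of starting with a given arm is written as an upper envelope of straight lines in $x$, and all three properties are read from the slopes. The tools are familiar ones. Integrating the slope of the optimal line is the envelope theorem [see Milgrom and Segal (2002)], which Whittle (1980) applied to a retirement reward in bandit problems. Strategies are regarded as lattice paths in Mandelbaum (1986). The merging of two such paths after two stages is the idea behind Berry's recursion, and here we follow the paths until they merge, however long that takes. We know of no earlier proof of the theorems along these lines.

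**2. Break-even observations.** Let $W^i(\alpha_1,\alpha_2;A_n)$ be the largest expected payoff among strategies that begin with arm $i$. Put $W=\max(W^1,W^2)$, and let $\Delta=W^1-W^2$ be the advantage of arm 1. These quantities are determined by the usual optimality equations [Berry and Fristedt (1985), Chapter 2],

$$W^1(\alpha_1,\alpha_2;A_n)=\int\big[a_1z+W(\alpha_1+\delta_z,\alpha_2;A_n^1)\big]\,F_1(dz),\tag{2.1}$$

$$W^2(\alpha_1,\alpha_2;A_n)=\int\big[a_1z+W(\alpha_1,\alpha_2+\delta_z;A_n^1)\big]\,F_2(dz),\tag{2.2}$$

with $W=0$ at horizon zero. Fix $\alpha_1$, $\alpha_2$, $A_n$ with $n\ge1$, and a weight $k>0$. Write

$$w_i(x)=W^i(\alpha_1+k\delta_x,\alpha_2;A_n),\qquad p=\frac{k}{M_1+k}.$$

We realize these bandits, for all $x$ at once, on one probability space. Adjoin a symbol $\ast$ to $\mathbb R$. Let $\xi_1,\dots,\xi_n$ and $Y_1,\dots,Y_n$ be independent samples from Dirichlet processes with parameters $\alpha_1+k\delta_\ast$ and $\alpha_2$. The $r$th selection of arm 1 reveals $\xi_r$ and pays $X_r$, where $X_r=x$ if $\xi_r=\ast$ and $X_r=\xi_r$ otherwise. The $s$th selection of arm 2 reveals and pays $Y_s$.

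Let $S_i$ be the set of strategies, acting on the revealed $\xi$'s and $Y$'s, that begin with arm $i$. Neither $S_i$ nor the law of the data involves $x$. Hence a strategy $\tau$ has expected payoff $u(\tau)+xv(\tau)$, where $u(\tau)$ is its expected payoff at $x=0$ and

$$v(\tau)=E\sum_{r=1}^n a_{T_r}\mathbf 1\{\xi_r=\ast\}.\tag{2.3}$$

Here $T_r$ is the stage at which $\tau$ selects arm 1 for the $r$th time. If there is no such stage, we set $T_r=n+1$, so that $a_{T_r}=0$.

After $r$ selections of arm 1 and $s$ selections of arm 2, define the *state* to be

$$\Big(\alpha_1+k\delta_x+\sum_{j\le r}\delta_{X_j},\ \ \alpha_2+\sum_{j\le s}\delta_{Y_j};\ \ A_n^{r+s}\Big).\tag{2.4}$$

Let $\tau_i(x)\in S_i$ be the strategy that begins with arm $i$ and afterward selects arm 1 exactly when $\Delta\ge0$ at the current state.

PROPOSITION 2.1. *For $i=1,2$ and every real $x$,*

$$w_i(x)=\max_{\tau\in S_i}\{u(\tau)+xv(\tau)\},$$

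*and the maximum is attained at $\tau_i(x)$.*

PROOF. Apply (1.1) and replace $\ast$ by $x$. Given all that has been revealed, the next payoff from either arm has law proportional to that arm's measure in (2.4). These are the laws appearing in (2.1) and (2.2). The present model therefore has the same optimality equations as the $(\alpha_1+k\delta_x,\alpha_2;A_n)$ bandit, and hence the same values and the same optimal rule. This standard last step is written out in the Appendix. □

The main step is to compare the two optimal slopes $v_i(x)=v(\tau_i(x))$.

PROPOSITION 2.2. *The function $x\mapsto\Delta(\alpha_1+k\delta_x,\alpha_2;A_n)$ is continuous and nondecreasing.*

PROOF. Fix $x$, and run $\tau_1(x)$ and $\tau_2(x)$ on the same $\xi$'s and $Y$'s. Consider the lead of $\tau_1(x)$ over $\tau_2(x)$ in the number of selections of arm 1. It equals 1 after the first stage and changes by at most 1 per stage. If it reaches 0, the two strategies are in the same state (2.4), so they agree from then on. Thus the lead is never negative, and each $T_r$ is no larger under $\tau_1(x)$ than under $\tau_2(x)$. Since the discounts are nonincreasing, (2.3) gives

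$$v_1(x)\ge v_2(x).\tag{2.5}$$

Now let $x<y$. In Proposition 2.1, use $\tau_i(x)$ as a candidate at $y$, and $\tau_i(y)$ as a candidate at $x$. This gives

$$(y-x)\,v_i(x)\le w_i(y)-w_i(x)\le(y-x)\,v_i(y).$$

So $v_i$ is nondecreasing, and summing over any partition of $[x,y]$ places $w_i(y)-w_i(x)$ between the lower and upper Riemann sums of $v_i$. Therefore $w_i(y)-w_i(x)=\int_x^y v_i(t)\,dt$. By (2.5), $w_1-w_2$ is an indefinite integral of a nonnegative function. □

The behavior for large $|x|$ comes from the extreme slopes.

PROPOSITION 2.3. *Let $K=na_1\int|z|\,(F_1+F_2)(dz)$. For every real $x$,*

$$\big|\Delta(\alpha_1+k\delta_x,\alpha_2;A_n)-pa_1x\big|\le2K.$$

PROOF. Put $q=p(a_2+\cdots+a_n)$. In $S_1$ we have $T_1=1$ and $T_r\ge r$, while in $S_2$ we have $T_r\ge r+1$. Each $\xi_r$ equals $\ast$ with probability $p$, so (2.3) gives

$$pa_1\le v\le pa_1+q\ \text{ on }S_1,\qquad 0\le v\le q\ \text{ on }S_2.$$

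All four bounds are attained by strategies that use a single arm from stage 2 onward. Hence the maxima of $xv(\tau)$ over $S_1$ and $S_2$ are $pa_1x+q\max(x,0)$ and $q\max(x,0)$. These are within $K$ of $w_1(x)$ and $w_2(x)$, respectively, by Proposition 2.1 and the bound

$$|u(\tau)|\le a_1E\sum_{r=1}^n\big(|X_r|\mathbf 1\{\xi_r\ne\ast\}+|Y_r|\big)\le K.\qquad\square$$

Both of Chattopadhyay's theorems follow at once.

THEOREM 2.1. *Every $(\alpha_1,\alpha_2;A_n)$ bandit with $n\ge2$ admits a real number $b=b(\alpha_1,\alpha_2;A_n)$ for which*

$$\Delta(\alpha_1+\delta_x,\alpha_2;A_n^1)\ \begin{cases}\ge\Delta(\alpha_1,\alpha_2;A_n),& x\ge b,\\ \le\Delta(\alpha_1,\alpha_2;A_n),& x\le b.\end{cases}$$

PROOF. Let $f(x)=\Delta(\alpha_1+\delta_x,\alpha_2;A_n^1)$. Apply Propositions 2.2 and 2.3 with $k=1$ and discount sequence $A_n^1$. They show that $f$ is continuous, nondecreasing and within a constant of $a_2x/(M_1+1)$. Since $a_2>0$, the function $f$ takes every real value. Choose $b$ with $f(b)=\Delta(\alpha_1,\alpha_2;A_n)$. □

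THEOREM 2.2. *Every $(\alpha_1,\alpha_2;A_n)$ bandit with $n\ge2$ admits a real number $c=c(\alpha_1,\alpha_2;A_n)$ for which*

$$\Delta(\alpha_1+\delta_x,\alpha_2;A_n^1)\ \begin{cases}\ge0,& x\ge c,\\ \le0,& x\le c.\end{cases}$$

PROOF. With $f$ as above, choose $c$ with $f(c)=0$. □

Proposition 2.3 also locates the threshold, since any such $c$ satisfies

$$|c|\le2(n-1)(M_1+1)\int|z|\,(F_1+F_2)(dz).$$

We close by computing the slopes in a small case.

EXAMPLE 2.1. Take $\alpha_1=\delta_{-1}$, $\alpha_2=\delta_0$, $k=1$ and $n=2$, and let $1<x<2$. The mean of arm 1 is initially $(x-1)/2>0$. It becomes $(2x-1)/3>0$ if $\xi_1=\ast$, and $(x-2)/3<0$ otherwise. So $\tau_1(x)$ repeats arm 1 exactly when $\xi_1=\ast$, while $\tau_2(x)$ always moves to arm 1. By (2.3),

$$v_1(x)=\frac{a_1}{2}+\frac{a_2}{3},\qquad v_2(x)=\frac{a_2}{2}.$$

The advantage has slope $a_1/2-a_2/6$ on $(1,2)$. This would be negative if $a_2>3a_1$ were allowed, so Proposition 2.2 does not extend to arbitrary discount sequences.

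## APPENDIX

**The dynamic programming step in Proposition 2.1.** Fix $x$, which may be an atom of $\alpha_1$. Working back from horizon zero in (2.1) and (2.2) shows that, for each $(r,s)$, the values of $W^1$ and $W^2$ at (2.4) are Borel functions of the $X_j$ and $Y_j$ with at most linear growth. Thus $\tau_i(x)$ is measurable and the expectations below are finite.

Take $\tau\in S_i$. Let $J_m$ be the arm it selects at stage $m$, and $Z_m$ the resulting payoff before discounting. Let $\sigma_m$ be the state and $\mathcal H_m$ the revealed history after $m$ stages. Any event that specifies $J_1,\dots,J_m$, with $r$ ones and $s$ twos, is determined by $\xi_1,\dots,\xi_r,Y_1,\dots,Y_s$. Since the two samples are independent, on this event the conditional laws of $\xi_{r+1}$ and $Y_{s+1}$ given $\mathcal H_m$ are those of (1.1). Hence (2.1) and (2.2) give

$$E\big[a_{m+1}Z_{m+1}+W(\sigma_{m+1})\mid\mathcal H_m\big]=W^{J_{m+1}}(\sigma_m),\qquad 0\le m<n.$$

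Take expectations and add, using $W(\sigma_n)=0$, to obtain

$$u(\tau)+xv(\tau)=w_i(x)-\sum_{m=1}^{n-1}E\big[W(\sigma_m)-W^{J_{m+1}}(\sigma_m)\big].$$

Every term of the sum is nonnegative, and every term is zero when $\tau=\tau_i(x)$. □
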